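# Nearly Stable Matching Mechanisms: The Trade-Off Between Blocking and Lying

Claude

*Autonomous unpublished manuscript*

**Abstract.** No stable matching mechanism is strategy-proof. We ask how much of the incentive to lie can be removed by settling for *nearly stable* matchings in the sense of Chen, Skowron, and Sorge. We consider $n$ men and $n$ women with complete strict preferences. The *gain* of a mechanism is the largest number of ranks that one agent can ever win by lying.

Suppose that every outcome must become stable after at most $d$ swaps per preference list. For $d\le n/2-2$, the least gain of a deterministic mechanism is exactly $n-2-d$, and randomization exactly halves it in expectation. Further tolerance is almost useless to deterministic mechanisms: their least gain stays at $n/2-o(n)$ up to $d=n-34\sqrt{n\ln n}$. For randomized mechanisms, the least gain drops from linear to sublinear when $n-d$ has order $\sqrt{n\ln n}$. With a total budget of $1\le D\le n^2/4$ swaps, the least gain of a deterministic mechanism is $n-\Theta(\sqrt D)$.

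## 1 Introduction

An instance of Stable Marriage [10] consists of $n$ men and $n$ women, each of whom ranks the agents on the other side. A man and a woman *block* a matching if both would rather be together than with their partners, and a matching is *stable* if nobody blocks it.

A clearinghouse faces two kinds of deviation. Before the match, an agent may lie. After the match, two agents may leave together. Roth [17] proved that no mechanism removes both incentives. In this paper we measure the two in the same unit, positions in a preference list, and determine how small they can be simultaneously.

**The incentive to block.** Chen, Skowron, and Sorge [6] call a matching *locally $d$-nearly stable* if it can be made stable by at most $d$ swaps of adjacent entries in each list. Equivalently, no two agents can both improve by more than $d$ ranks by leaving together. A matching is *globally $D$-nearly stable* if $D$ swaps suffice in total. Chen et al. investigate how much social welfare this tolerance buys. We ask how much truthfulness it buys.

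**The incentive to lie.** The following example is of the kind used by Roth. It will also serve as a gadget later.

**Example 1.1.** There are three men (left) and three women (right). Indices of the $x_j$ are taken modulo 4.

$$
\begin{array}{ll}
x_0\colon\ x_1\ x_3\ y_0 \qquad\qquad & x_1\colon\ x_2\ x_0\ y_1\\
x_2\colon\ x_3\ x_1\ y_0 & x_3\colon\ x_0\ x_2\ y_1\\
y_1\colon\ x_1\ x_3\ y_0 & y_0\colon\ x_0\ x_2\ y_1
\end{array}
$$

If $x_j$ is matched to $y_0$ or $y_1$, then it blocks with $x_{j-1}$. Moreover, $x_0$ and $x_1$ cannot both have their first choice. Thus, in every stable matching, one of them has its second choice.

Now let $x_i$, for $i\in\{0,1\}$, exchange its second and third choices, and consider a matching that is stable for the new profile. Since $y_i$ ranks $x_i$ first, $x_i$ is not matched to $x_{i+3}$. As before, no $x_j$ with $j\ne i$ is matched to $y_0$ or $y_1$. Hence $x_{i+3}$ is matched to $x_{i+2}$, and the liar $x_i$ obtains its first choice $x_{i+1}$. ⋄

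Such an example does not by itself settle the question. To create large rank differences we must add many agents, and a nearly stable mechanism may then match the six original agents to the new ones. When $d$ is close to $n$, it is also free to ignore almost every blocking pair.

**Our contributions.** We give a simple $O(n^2)$-time mechanism that is locally $d$-nearly stable and has gain at most $n-2-d$ whenever $d\le n/2-1$ (Theorem 3.4). For $d\le n/2-2$, no deterministic mechanism does better, even against lies that consist of a single swap (Theorem 4.4). In this range, each additional swap per list removes exactly one rank of gain.

At $d\approx n/2$ the trade-off stops. A deterministic mechanism that excludes only those pairs in which both agents would improve by more than $0.99n$ ranks still has gain at least $n/2-O(\log n)$. The plateau extends to within $O(\sqrt{n\log n})$ of the point at which near stability becomes vacuous (Theorem 4.5).

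For randomized mechanisms we determine the least gain exactly for $d\le n/2-2$, and show that $\sqrt{n\log n}$ is the true order of the window in which sublinear gain is possible (Section 5). We also show that our deterministic mechanism makes nearly optimal use of a global budget (Theorem 4.6). Table 1 summarizes the results.

**Table 1.** Least possible gain for complete strict lists and $n$ agents per side. Here $C$ is a sufficiently large constant. Randomized mechanisms must be nearly stable in every outcome, and their gain is measured in expectation.

| Tolerance | Deterministic | Randomized |
|---|---|---|
| Local, $d\le n/2-2$ | $n-2-d$ [Thm 4.4] | $(n-2-d)/2$ [Thm 5.1] |
| Local, $n/2-2<d\le n-C\sqrt{n\ln n}$ | $\frac n2-O\big(\frac{n\log n}{n-d}\big)$ [Thm 4.5] | $\Theta(n)$ [Thms 3.4, 5.2] |
| Local, $n-d=o(\sqrt{n\ln n})$ | open | $o(n)$ [Thm 5.3] |
| Global, $1\le D\le n^2/4$ | $n-\Theta(\sqrt D)$ [Thm 4.6] | not studied |

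**Related work.** First, we review work on near stability. Notions equivalent to local near stability appear in [2, 8, 15]. Pini et al. [15] consider whether agents can manipulate through reported weights, and Afacan et al. [1] examine incentives under a one-sided variant in school choice. Chen et al. [6] remark on lies that stay close to the truth. We are not aware of earlier bounds on the least rank gain compatible with near stability.

Next, we turn to incentives. Besides Roth's theorem, the closest impossibility result is that of Takagi and Serizawa [19]: when agents may choose to stay single, no strategy-proof rule always respects mutual first choices. Our second gadget is in the same spirit, but it must work with only three levels of satisfaction. With two levels, strategy-proofness for both sides is attainable, as Bogomolnaia and Moulin [4] showed. This contrast is what produces the plateau at $n/2$.

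Ravindranath et al. [16] explore a frontier between stability and strategy-proofness experimentally, in small markets and with average-case measures. Kuwahara and Sugano [14] study the least worst-case *number* of blocking pairs under group strategy-proofness. Immorlica and Mahdian [13] show that few agents can manipulate in certain random markets. Our bounds concern the *strength* of blocking pairs and make no distributional assumption.

Finally, several of our tools have precedents. Lemma 3.3 is a version of the classical limits on manipulation [7]. The cyclic padding and the counting argument in Lemma 4.1 are bipartite analogues of those used for roommates by Hegarty [12]. The sampling step in Theorem 5.3 is familiar from work on bipartite independent sets [3]. Decomposing a lie into swaps is standard in the study of local incentive constraints [5].

## 2 Basic Definitions, Notations, and Our Measure of Manipulability

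Let $U$ and $W$ be sets of $n\ge2$ men and $n$ women. A *profile* $P$ gives each agent a strict order on the whole opposite side. The *rank* $\mathrm{rk}_x(y)\in\{0,\dots,n-1\}$ is the number of agents whom $x$ prefers to $y$. A *swap* exchanges two adjacent entries of one list.

**Definition 2.1 (Near stability [6]).** Let $d,D\ge0$ be integers. A matching is *locally $d$-nearly stable* for $P$ if it is stable in some profile obtained from $P$ by at most $d$ swaps in each list. It is *globally $D$-nearly stable* if it is stable in some profile obtained by at most $D$ swaps in total.

Since lists are complete, nearly stable matchings are perfect. For a perfect matching $M$, the *strength* of a man–woman pair $\{u,w\}$ is

$$\min\{\mathrm{rk}_u(M(u))-\mathrm{rk}_u(w),\ \mathrm{rk}_w(M(w))-\mathrm{rk}_w(u)\}.$$

The blocking pairs are those of positive strength.

**Proposition 2.2 ([6, Section 2.2]).** *A perfect matching is locally $d$-nearly stable if and only if every pair has strength at most $d$.*

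Reversing the order of two entries whose ranks differ by $j$ takes at least $j$ swaps. This gives the following.

**Observation 2.3.** *In a globally $D$-nearly stable matching, the strengths of pairwise disjoint blocking pairs sum to at most $D$.*

A *mechanism* $f$ maps every profile to a perfect matching or, if it is randomized, to a lottery over perfect matchings. It is locally $d$-nearly stable if every matching that it can return is so for the reported profile. The global notion is analogous.

**Definition 2.4 (Gain).** The *gain* of $f$ is

$$\gamma(f)=\max\Big(\mathbb E\big[\mathrm{rk}_x(f(P)(x))\big]-\mathbb E\big[\mathrm{rk}_x(f(P')(x))\big]\Big).$$

The maximum is over all agents $x$ and all profiles $P,P'$ that differ at most in the list of $x$. Both ranks refer to $P$.

We write $\mathsf L(n,d)$ and $\mathsf R(n,d)$ for the least gain of a deterministic and of a randomized locally $d$-nearly stable mechanism, respectively. We write $\mathsf G(n,D)$ for the least gain of a deterministic globally $D$-nearly stable mechanism. All three are nonincreasing in the tolerance.

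## 3 A Polynomial-Time Mechanism with Bounded Gain

### 3.1 Preliminaries

Our mechanism works internally with incomplete lists, obtained by deleting pairs. A deleted pair can neither be matched nor block, and every agent prefers any remaining partner to being unmatched. Deleting pairs outside a stable matching keeps it stable. We use two classical results about such profiles.

**Proposition 3.1 ([11, Theorem 1.4.2]).** *All stable matchings of a profile match the same set of agents.*

**Proposition 3.2 ([9, 10, 17]; see [18, Chapter 4]).** *The man-optimal stable matching exists and can be computed in $O(n^2)$ time. No man can obtain a better partner in it by changing only his own list.*

### 3.2 The Veto Mechanism

For $0\le d\le n/2-1$, the mechanism $V_d$ proceeds as follows on a profile $P$.

1. Each woman *vetoes* the last $d+1$ men in her list. Delete these pairs to obtain $P^-$.
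2. Compute the man-optimal stable matching $N$ of $P^-$. Call the agents unmatched in $N$ *leftover*.
3. Match the leftover men to the leftover women in the order of their names.

It matters that the last step ignores the reports. As the next lemma shows, a leftover agent then has very little influence.

**Lemma 3.3.** *Let $x$ be leftover in $P$, and let $P'$ differ from $P$ only in the list of $x$. Then either $P$ and $P'$ have the same leftover agents, or $x$ is a woman and $V_d(P')$ matches her to a man whom she vetoes in $P$.*

*Proof.* Let $N$ and $N'$ be the matchings computed in Step 2 for $P$ and $P'$. Suppose first that $x$ is unmatched in $N'$. Deleting all pairs containing $x$ turns $P^-$ and $P'^-$ into the same profile, in which both $N$ and $N'$ are stable. By Proposition 3.1, the leftover agents coincide.

Now suppose that $\{x,y\}\in N'$. If this pair is present in $P^-$, then deleting all *other* pairs containing $x$ again turns $P^-$ and $P'^-$ into the same profile. Both $N$ and $N'$ are stable in it, but only $N'$ matches $x$. This contradicts Proposition 3.1. So $\{x,y\}$ is vetoed in $P$ but not in $P'$, which means that $x$ is a woman and vetoes $y$ in $P$. ∎

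**Theorem 3.4.** *For $0\le d\le n/2-1$, the mechanism $V_d$ runs in $O(n^2)$ time and is both locally $d$-nearly stable and globally $d(d+1)$-nearly stable. No man can gain by lying, and no woman can gain more than $n-2-d$ ranks.*

*Proof.* The running time follows from Proposition 3.2. Let $M=V_d(P)$.

*Near stability.* Since $N$ is stable in $P^-$, every leftover woman vetoes every leftover man. Hence at most $d+1$ women are leftover, and each has a partner of rank at least $n-1-d$.

Let $\{u,w\}$ block $M$. Then $w$ vetoes $u$, as otherwise the pair would block $N$ in $P^-$. Since she prefers $u$ to $M(w)$, she also vetoes $M(w)$, and so she is leftover.

In the list of each leftover woman, move her partner up to rank $n-1-d$, ahead of all other vetoed men. This destroys every blocking pair and creates none. It takes at most $d$ swaps in each of at most $d+1$ lists.

*Men.* By Lemma 3.3, a leftover man cannot change his partner. A man who is matched in Step 2 is still matched in Step 2 after lying, by the same lemma with $P$ and $P'$ exchanged. He does not gain, by Proposition 3.2.

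*Women.* A woman matched in Step 2 has a partner of rank at most $n-2-d$, which bounds her gain. By Lemma 3.3, a leftover woman who lies either keeps her partner or obtains a man of true rank at least $n-1-d$. She gains at most $d\le n-2-d$. ∎

## 4 Deterministic Mechanisms: Lower Bounds

### 4.1 Isolating a Gadget

In all our constructions, each side consists of $k$ *core* agents and $m=n-k$ *padding* agents. Padding agents rank the core agents last. For core agents we specify only the positions of other core agents. The padding agents fill the remaining positions, and all unspecified orders are fixed in advance.

The *leak* of a perfect matching is the number of padding men with core partners. It equals the number of padding women with core partners. We give two ways to keep the leak small. Both work regardless of the lists of the core agents.

In the *cyclic padding*, the padding men $u_0,\dots,u_{m-1}$ and women $w_0,\dots,w_{m-1}$ have

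$$\mathrm{rk}_{u_i}(w_j)=(j-i)\bmod m,\qquad \mathrm{rk}_{w_j}(u_i)=(i-j)\bmod m.$$

**Lemma 4.1.** *With the cyclic padding, if a perfect matching has leak $\ell$, then at least $\ell$ of the pairs $\{u_i,w_i\}$ have strength at least $m/2$.*

*Proof.* Suppose that $\nu$ of the pairs $\{u_i,w_i\}$ are not in the matching, and consider their $2\nu$ members. Call a member *content* if its partner has rank less than $m/2$.

The $2\ell$ members with core partners are not content. The others form $\nu-\ell$ matched pairs $\{u_i,w_j\}$ with $i\neq j$. In each of these the two ranks sum to $m$, so at most one agent is content. Thus at least $\ell$ of the $\nu$ pairs have no content member. Since $u_i$ and $w_i$ rank each other first, these pairs have strength at least $m/2$. ∎

For $d\ge n/2$, Lemma 4.1 gives no information. We then use a padding that allows a small leak.

**Lemma 4.2.** *Let $t=n-d\ge2$, let $1\le k\le t/2$, and put $s=\lceil 6n\ln n/t\rceil$. There are padding lists for which every locally $d$-nearly stable matching has leak less than $s$.*

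*Proof.* Let $H$ be the union of $\Delta=\lfloor t/2\rfloor\ge t/3$ independent uniformly random perfect matchings of the padding agents. Fix $s$ padding men and $s$ padding women. One random matching has no edge between them with probability at most $(1-s/m)^s\le e^{-s^2/n}$. Since

$$m^{2s}e^{-\Delta s^2/n}\le (m/n)^{2s}<1,$$

we can fix $H$ so that it has an edge between any two such sets.

Let each padding agent rank its neighbors in $H$ first. If the leak is at least $s$, then both ends of some edge of $H$ have core partners. This pair has strength at least $m-(\Delta-1)\ge n-t+1>d$. ∎

To cope with a positive leak, we divide the core into $r$ *gadgets* of three men and three women each. Each gadget has $z$ possible *states*, where a state specifies the lists of its six agents. In each application we will say when a matching *spoils* a gadget.

**Lemma 4.3.** *Suppose that, for every choice of states, every matching returned by $f$ spoils at most $B$ gadgets. Then we can choose one gadget and fix the states of all others so that, in each of its $z$ states, the chosen gadget is spoiled with probability at most $zB/r$. In particular, if $f$ is deterministic and $r>zB$, then it is spoiled in none of its states.*

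*Proof.* Choose all states independently and uniformly. Some gadget is spoiled with probability at most $B/r$. Fix the other states so that this bound still holds. Each state of the chosen gadget has probability $1/z$, and the claim follows. ∎

### 4.2 Local Near Stability: Small Tolerance

**Theorem 4.4.** *If $0\le d\le n/2-2$, then $\mathsf L(n,d)=n-2-d$. Moreover, for every deterministic locally $d$-nearly stable mechanism, there is a profile in which some agent gains at least $n-2-d$ ranks by a single swap.*

*Proof.* The upper bound is Theorem 3.4. Put $g=n-2-d$.

*Construction.* The core consists of the agents of Example 1.1, and the padding is cyclic with $m=n-3$. Each core agent places its first, second, and third choice at ranks $0$, $g$, and $n-1$.

*Correctness.* We have $m/2>d$. By Lemma 4.1, every locally $d$-nearly stable matching has leak zero, whatever the core agents report. Both gaps $g$ and $n-1-g$ exceed $d$, so the matching induced on the core is stable.

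By Example 1.1, some $x_i$ with $i\in\{0,1\}$ has a partner of rank $g$. If $x_i$ exchanges the entries at ranks $g$ and $n-1$, then the core is again matched stably, and $x_i$ obtains $x_{i+1}$. It gains $g$ ranks.

*A single swap.* Carry out this exchange by a sequence of swaps within ranks $g,\dots,n-1$. At every step, $x_i$ has a core partner, which is either $x_{i+1}$ or an agent of rank at least $g$. Consider the first swap after which the partner is $x_{i+1}$, and take the list just before it as the true one. ∎

### 4.3 Local Near Stability: Large Tolerance

For $d\ge n/2$, a list has no room for two gaps larger than $d$. In the next construction, near stability is applied only to pairs who rank each other first and all other core agents last. Everything else is deduced from the bound on the gain.

**Theorem 4.5.** *If $d>n/2-2$, then $\mathsf L(n,d)\le\lceil n/2\rceil-1$. If $0\le d\le n-34\sqrt{n\ln n}$, then*

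$$\mathsf L(n,d)\ \ge\ \frac n2-\frac{273\,n\ln n}{n-d}.$$

*Proof.* For the upper bound, use $V_{\lfloor n/2\rfloor-1}$.

*Construction.* Let $t$ and $s$ be as in Lemma 4.2, so that $s\le7n\ln n/t$. Take $r=26s$ gadgets. Then

$$k=78s\le546\,n\ln n/t\le t/2,$$

so we may use the padding of that lemma. Put $h=\lceil m/2\rceil$.

Core agents use lists of two forms.

- In $\langle v\rangle$, agent $v$ has rank $0$.
- In $\langle v,v'\rangle$, agent $v$ has rank $0$ and agent $v'$ has rank $h$.

We call $v$ and $v'$ *named*. In both forms the unnamed core agents come last, so their ranks are at least $m+1\ge 2h$.

A gadget has men $x_0,x_2,y_1$ and women $x_1,x_3,y_0$. Agent $y_i$ always reports $\langle x_i\rangle$. For $i\in\{0,1\}$, write

$$(a,b,c,e,y)=(x_i,x_{i+1},x_{i+2},x_{i+3},y_i)$$

and define the following states.

| State | $a$ | $b$ | $c$ | $e$ |
|---|---|---|---|---|
| $Q_0$ | $\langle b,e\rangle$ | $\langle c,a\rangle$ | $\langle e,b\rangle$ | $\langle a,c\rangle$ |
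| $Q_1$ | $\langle b,y\rangle$ | $\langle c,a\rangle$ | $\langle e,b\rangle$ | $\langle a,c\rangle$ |
| $Q_2$ | $\langle b,y\rangle$ | $\langle c,a\rangle$ | $\langle e\rangle$ | $\langle a,c\rangle$ |
| $Q_3$ | $\langle y\rangle$ | $\langle c,a\rangle$ | $\langle e\rangle$ | $\langle a,c\rangle$ |
| $Q_4$ | $\langle b,y\rangle$ | $\langle c,a\rangle$ | $\langle e\rangle$ | $\langle c\rangle$ |
| $Q_5$ | $\langle b,y\rangle$ | $\langle a\rangle$ | $\langle e,b\rangle$ | $\langle a,c\rangle$ |
| $Q_6$ | $\langle b\rangle$ | $\langle a\rangle$ | $\langle e,b\rangle$ | $\langle a,c\rangle$ |

State $Q_0$ is the same for both values of $i$, so there are 13 states in total. A gadget is *spoiled* if one of its agents has a padding partner.

*Correctness.* Let $f$ be deterministic and locally $d$-nearly stable, and suppose that $\gamma(f)<h$. By Lemma 4.2, at most $2s-2$ gadgets are spoiled. By Lemma 4.3, we can fix the rest of the profile so that one gadget is spoiled in none of its states. This gadget obeys two rules.

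- **(A)** If $v$ reports $\langle v'\rangle$ and $v'$ reports $\langle v\rangle$, then they are matched. Otherwise they would form a pair of strength at least $m+1>d$.
- **(B)** If an agent can obtain an agent $v$ named in its current list by moving unilaterally to another state, then its current partner is $v$ or is named before $v$. Otherwise it would gain at least $h$.

By (A), the pair $\{a,y\}$ is matched in $Q_3$, the pair $\{c,e\}$ in $Q_4$, and the pair $\{a,b\}$ in $Q_6$. We now apply (B) six times.

1. In $Q_2$, agent $a$ can move to $Q_3$. So $a$ has $b$ or $y$, and not $e$.
2. In $Q_2$, agent $e$ can move to $Q_4$. So $e$ has $a$ or $c$, and by Step 1 it has $c$.
3. In $Q_1$, agent $c$ can move to $Q_2$. So $c$ has $e$.
4. In $Q_5$, agent $a$ can move to $Q_6$. So $a$ has $b$.
5. In $Q_1$, agent $b$ can move to $Q_5$. So $b$ has $c$ or $a$, and by Step 3 it has $a$.
6. In $Q_0$, agent $a$ can move to $Q_1$. So $a$ has $b$.

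Taking $i=0$ and $i=1$, the matching in $Q_0$ contains both $\{x_0,x_1\}$ and $\{x_1,x_2\}$, a contradiction. Hence $\gamma(f)\ge h\ge (n-k)/2\ge n/2-273\,n\ln n/t$. ∎

### 4.4 Global Near Stability

**Theorem 4.6.** *If $1\le D\le n^2/4$, then $n-16\lceil\sqrt D\rceil\le\mathsf G(n,D)\le n-\sqrt D$.*

*Proof.* For the upper bound, apply Theorem 3.4 with $d=\lfloor\sqrt D\rfloor-1$. For the lower bound, put $h=\lceil\sqrt D\rceil$. We may assume that $n\ge16h$.

*Construction.* Take $r=4h$ copies of Example 1.1 and the cyclic padding, so that $m=n-12h\ge4h$. Each core agent places its three choices at ranks $0$, $m-2h$, and $m-h$, and places the agents of the other gadgets last.

A gadget has three states: the original lists, and the two lies from Example 1.1. It is *spoiled* if it contains a pair of strength at least $h$ or an agent with a padding partner.

*Correctness.* Consider a globally $D$-nearly stable matching with leak $\ell$ in which $j$ gadgets contain a pair of strength at least $h$. Observation 2.3 and Lemma 4.1 give

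$$h^2\ge D\ge jh+\ell m/2\ge (j+2\ell)h.$$

So at most $h$ gadgets are spoiled. Since $r>3h$, Lemma 4.3 yields a gadget that is spoiled in none of its states.

This gadget is matched internally. Otherwise one of its men and one of its women would have partners in other gadgets, and these two would form a pair of strength at least $h$. The internal matching is also stable, because both gaps between the three choices are at least $h$. By Example 1.1, one of the two lies gains $m-2h=n-14h$ ranks. ∎

## 5 Randomized Mechanisms

### 5.1 Linear Gain

**Theorem 5.1.** *If $0\le d\le n/2-2$, then $\mathsf R(n,d)=(n-2-d)/2$.*

*Proof.* Toss a fair coin between $V_d$ and the same mechanism with the sides exchanged. By Theorem 3.4, each agent gains nothing in one case and at most $g=n-2-d$ in the other.

For the lower bound, take the profile from Theorem 4.4. In every possible outcome, $x_0$ or $x_1$ has a partner of rank $g$. So one of them has expected rank at least $g/2$. Its lie yields rank $0$ in every possible outcome. ∎

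The proof of Theorem 4.5 does not carry over directly to lotteries. Step 1 fails, because $a$ is about as well off with an even lottery between $b$ and $e$ as with $y$. We repair this by moving $y$ close to the top of the list of $a$.

**Theorem 5.2.** *There are constants $c_0,C>0$ such that $\mathsf R(n,d)\ge c_0n$ whenever $0\le d\le n-C\sqrt{n\ln n}$.*

*Proof.* We use the construction of Theorem 4.5 with two changes. First, in the list $\langle b,y\rangle$, agent $y$ has rank $\lceil\lambda m\rceil$, where $\lambda=1/40$. Second, there are $r=Ks$ gadgets, for an integer $K$ chosen below. Then $k=3Ks\le(21K/C^2)\,t$, so Lemma 4.2 applies if $C^2\ge42K$.

Let $f$ be locally $d$-nearly stable. Lemma 4.3 gives a gadget that is spoiled with probability at most $26/K$ in each state. Put

$$\beta=\gamma(f)/n+k/n+1/K,$$

and write $X\lesssim Y$ for $X\le Y+O(\beta)$, where the implied constant is absolute.

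Define the *cost* of a partner to be $0$ if it is named first, $1/2$ if it is named second, and $1$ if it is not named. As an exception, $y$ costs $\lambda$ in the list $\langle b,y\rangle$. The cost of a core partner differs from its rank divided by $n$ by $O(k/n)$. Therefore a unilateral move between states lowers the mover's true expected cost by at most $O(\beta)$. Also, each pair in rule (A) is matched with probability $1-O(\beta)$.

Let $p_j(vv')$ be the probability that $v$ and $v'$ are matched in $Q_j$. The same six moves as before give the following.

1. In $Q_2$, the expected cost of $a$ is $\lesssim\lambda$. Hence $p_2(ae)\lesssim\lambda$.
2. In $Q_2$, the expected cost of $e$ is $1-p_2(ae)-p_2(ce)/2\lesssim1/2$. Hence $1-p_2(ce)\lesssim2\lambda$.
3. In $Q_1$, the expected cost of $c$ is $\lesssim2\lambda$. Hence $p_1(bc)\lesssim4\lambda$.
4. In $Q_5$, the expected cost of $a$ is $\lesssim0$. As $\lambda$ is a positive constant, $1-p_5(ab)\lesssim0$.
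5. In $Q_1$, the expected cost of $b$ is $1-p_1(bc)-p_1(ab)/2\lesssim1/2$. Hence $1-p_1(ab)\lesssim8\lambda$.
6. In $Q_0$, the expected cost of $a$ is $\lesssim8\lambda=1/5$.

Step 6 holds for both $a=x_0$ and $a=x_1$. In $Q_0$, their costs sum to at least $1/2$ in every matching. Thus $1/2\lesssim2/5$, which means that $\beta\ge\beta_0$ for an absolute constant $\beta_0>0$.

Choose $K\ge3/\beta_0$, and then choose $C$ with $21K/C^2\le\min\{1/2,\beta_0/3\}$. Since $t\le n$, we have $k/n\le\beta_0/3$. It follows that $\gamma(f)\ge\beta_0n/3$. ∎

In particular, every randomized mechanism with zero gain sometimes returns a matching in which two agents would each improve by $n-O(\sqrt{n\log n})$ ranks by leaving together.

### 5.2 Sublinear Gain

We now show that the order $\sqrt{n\ln n}$ in Theorem 5.2 cannot be reduced. Beyond this point, near stability is compatible with giving every agent an almost uniformly random partner.

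**Theorem 5.3.** *For every $\varepsilon\in(0,1/4)$ and all sufficiently large $n$, if $n-d\le\frac\varepsilon4\sqrt{n\ln n}$, then $\mathsf R(n,d)\le8\varepsilon n$.*

*Proof.* By monotonicity, we may assume that $t:=n-d=\lfloor\frac\varepsilon4\sqrt{n\ln n}\rfloor$. For each profile we construct a lottery over locally $d$-nearly stable matchings in which every agent's partner is within total variation distance $4\varepsilon$ of uniform. A lie then changes an expected rank by at most $8\varepsilon n$. All estimates below are uniform over profiles.

Say that an agent *dislikes* the last $t$ agents in its list. Let $H$ be the graph of pairs who rank each other among their first $t$ choices. Its maximum degree is at most $t$. A pair of strength greater than $d$ is an edge of $H$ whose ends both dislike their partners, so it suffices to avoid such edges.

Call an agent *unpopular* if more than $\varepsilon n$ agents dislike it. Each side has at most $t/\varepsilon$ unpopular agents.

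*Stage 1: two sets with no edge between them.* Put $p=\ln n/(8t)=o(1)$ and $q=(1-p)^t=n^{-1/8+o(1)}$. Include each man in a set $S$ independently with probability $p$. Include each woman $w$ who has no neighbor in $S$ in a set $S'$, independently with probability $(1-p)^{t-\deg_H(w)}$. There is no edge between $S$ and $S'$, and every woman lies in $S'$ with probability exactly $q$.

If two women have $j$ common neighbors, then their membership indicators have covariance

$$q^2\big((1-p)^{-j}-1\big)\le q^2\cdot\frac jt\Big(\frac1q-1\Big)\le\frac{qj}t,$$

where the first inequality uses convexity in $j\in[0,t]$. For a fixed woman, the values of $j$ over all other women sum to at most $t(t-1)$. Hence

$$\operatorname{Var}|S'|\le nqt=o\big((nq)^2\big).$$

Likewise, $\operatorname{Var}|S|\le np=o((np)^2)$.

Both $np$ and $nq$ are at least $2t/\varepsilon^2$ for large $n$. By Chebyshev's inequality, both sets have size at least $t/\varepsilon^2$ with probability $1-o(1)$. If this fails, we return any stable matching.

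A uniformly random element of $S'$ is within distance $o(1)$ of uniform on $W$. Indeed, reading $0/0$ as $0$, we have

$$\sum_{w\in W}\left|\,\mathbb E\,\frac{\mathbf 1[w\in S']}{|S'|}-\mathbb E\,\frac{\mathbf 1[w\in S']}{nq}\right|\le\mathbb E\left|1-\frac{|S'|}{nq}\right|=o(1),$$

and the second expectation in each summand equals $1/n$. The same holds for $S$ and $U$.

*Stage 2: the unpopular agents.* Process the unpopular women in a fixed order. Match each to a uniformly random man in $S$ who is still free, is not unpopular, and is not disliked by her. These conditions exclude at most $2t/\varepsilon+t\le3\varepsilon|S|$ men. Treat the unpopular men in the same way, using $S'$.

The partner of each unpopular agent is thus within distance $3\varepsilon+o(1)$ of uniform. Any other agent is matched in this stage with probability at most $\max\{p,q\}=o(1)$.

*Stage 3: the remaining agents.* There remain $n'\ge n-2t/\varepsilon$ agents on each side, none of them unpopular. Forbid a pair if either member dislikes the other. Each remaining agent lies in at most $F=\varepsilon n+t\le n'/2$ forbidden pairs. By Hall's theorem, there is a perfect matching of the remaining agents without forbidden pairs. Choose one uniformly at random.

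Fix an allowed pair $\{u,w\}$. In any such matching that contains it, at least $n'-1-2F$ other pairs $\{u',w'\}$ can exchange partners with it without creating a forbidden pair. The resulting matching avoids $\{u,w\}$ and determines the original one. Hence

$$\Pr[\{u,w\}\text{ is chosen}]\le\frac1{n'-2F}\le\frac1{(1-3\varepsilon)n}.$$

Conditionally on the first two stages, the partner of each remaining agent is therefore within distance $3\varepsilon$ of uniform on the whole opposite side.

Altogether, every agent's partner is within distance $3\varepsilon+o(1)\le4\varepsilon$ of uniform. Only agents drawn from $S$ or $S'$ in Stage 2 can dislike their partners, and $H$ has no edge between these sets. So the matching is locally $d$-nearly stable. ∎

## 6 Conclusion and Open Questions

For complete strict preferences, we have shown that near stability reduces the incentive to lie, but only up to a point. For deterministic mechanisms, one swap per list buys one rank of gain until both quantities are about $n/2$. By Theorems 3.4 and 4.4, for even $n\ge4$ the smallest common bound on the two incentives is exactly $n/2-1$. Further tolerance removes only $o(n)$ additional ranks as long as $n-d\ge34\sqrt{n\ln n}$.

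Three questions remain open. First, we have not determined $\mathsf L(n,d)$ for $n-34\sqrt{n\ln n}<d<n-1$. At $d=n-1$ a constant mechanism has gain zero. Theorem 5.3 shows that a linear lower bound for $n-d=o(\sqrt{n\ln n})$ would have to use determinism in an essential way.

Second, for fixed $\alpha\in(1/2,1)$ we know $\mathsf R(n,\lfloor\alpha n\rfloor)$ only up to a constant factor. Does the randomized trade-off also have a plateau?

Third, what is the best constant in front of $\sqrt D$ in Theorem 4.6?
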